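# A Short Proof of Posterior Consistency for Simultaneous Bayesian Linear Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sriram, Ramamoorthi and Ghosh (2012) estimate several linear conditional quantiles at once from a product of asymmetric Laplace likelihoods. Their main theorem asserts almost sure posterior consistency for independent, non-identically distributed data, with scales in a compact interval and under conditions on prior support, moments and identification. We give a short proof from one elementary inequality and finitely many applications of Kolmogorov's strong law. It needs no uniform law of large numbers, tests, covering argument or convexity lemma. One hypothesis has to be corrected. The printed identification condition asks for probability only to the right of the quantile, and we show by example that the theorem is then false. We add the left-hand counterpart and nothing else. For identically distributed data with the usual definition of a quantile, the addition is automatic and the theorem holds as printed.

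**Key words:** Asymmetric Laplace distribution; Bayesian quantile regression; Check function; Posterior consistency; Pseudo-likelihood

## 1 Introduction

Linear quantile regression (Koenker and Bassett 1978) fits the $\tau$th conditional quantile of a response $Y_i$, given covariates $\mathbf X_i$, by minimizing

$$\sum_{i=1}^n\rho_\tau(Y_i-\alpha_\tau-\mathbf X_i^T\boldsymbol\beta_\tau),\qquad \rho_\tau(u)=u(\tau-I_{\{u\le0\}}).$$

Exponentiating the negative of this loss gives the asymmetric Laplace working likelihood of Yu and Moyeed (2001). Sriram, Ramamoorthi and Ghosh (2012), henceforth SRG, multiply $K$ such likelihoods, each with its own quantile level and scale. Their Theorem 1 says that the resulting posterior concentrates at the true coefficients. The proof, given as a sketch, passes through six lemmas and three propositions. It uses a uniform strong law on a compact set of coefficients, a separate estimate outside that set, and a Kullback–Leibler type argument for the denominator.

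In this paper we replace these steps by a single lemma. It traps the average check loss between two explicit functions of the distance to the true coefficients, on the whole parameter space at once. The idea is to subtract a mean-zero linear term from the loss. What remains is at least a deterministic function of the parameter times a nonnegative random weight, and the weight depends on the parameter only through a pattern of signs. There are finitely many patterns, so only finitely many averages have to be controlled.

We keep the generality of SRG. The data need not be identically distributed or have densities, and the covariates may be unbounded. The prior may link the quantiles in any way, provided the target is in its support. We do complete their Assumption 3, which as printed concerns only the right side of the quantile. SRG work out their Lemma 5 for a region where the intercept is too large, but the regions where it is too small need the left side, and Section 4 shows that the theorem fails without some such condition. The same authors use a two-sided condition in their single-quantile paper (Sriram et al. 2013; see the restatement in Sriram 2015, Assumption 3).

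The closest earlier work is that paper, with its correction (Sriram and Ramamoorthi 2017), and Sriram et al. (2016), which treats nonlinear quantile functions. Our comments on hypotheses concern only the 2012 text. Among general approaches, Ramamoorthi et al. (2015) use coverings, while Martin and Syring (2022) assume a uniform law and a separation condition. The shortest route we know of in the literature is convexity (Pollard 1991; Hjort and Pollard 1993; for posteriors, Miller 2021, Theorem 3). There one separates the expected loss from its minimum, upgrades pointwise convergence to uniform convergence on a ball, and extends the bound along rays. That route would also need adapting here, because the average loss need not converge away from the truth and the criterion is not jointly convex in coefficients and scales. We perform only the separation step. Since we perform it on the sample itself, the other two steps are unnecessary.

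Several ingredients are borrowed. Splitting the loss into a linear term and a nonnegative remainder is familiar from Pollard (1991) and Knight (1998). The inequality $\rho_\tau(u)\ge u(\tau-b)$ for $0\le b\le1$ underlies linear programming duality for regression quantiles (Koenker 2005). Matching the signs of the coefficients to an orthant of covariates is SRG's device, and their Lemma 6 already bounds the sample loss directly, though only far from the truth. The final comparison of numerator and denominator is the standard one of Schwartz (1965). Our contribution is to combine these into one global bound.

Section 2 recalls the model, Section 3 states the results, Section 4 gives the counterexample and Section 5 concludes. Appendix A contains the entire proof of the main theorem, and Appendix B derives two extensions.

## 2 Methodology

Let $(Y_i,\mathbf X_i)$, $i\ge1$, be independent with joint law $P$, where $\mathbf X_i=(X_{1i},\dots,X_{pi})^T$. SRG write out the case $p=2$. Throughout, $\tau$ ranges over fixed levels $0<\tau_1<\dots<\tau_K<1$. We suppose that $\alpha_{0\tau}+\mathbf X_i^T\boldsymbol\beta_{0\tau}$ is a $\tau$th conditional quantile of $Y_i$. That is, $Z_{\tau i}=Y_i-\alpha_{0\tau}-\mathbf X_i^T\boldsymbol\beta_{0\tau}$ satisfies

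$$P(Z_{\tau i}<0\mid\mathbf X_i)\le\tau\le P(Z_{\tau i}\le0\mid\mathbf X_i)\quad\text{a.s.}\tag{1}$$

Let $\Pi$ be a prior for $(\boldsymbol\alpha,\boldsymbol\beta,\boldsymbol\sigma)=(\alpha_\tau,\boldsymbol\beta_\tau,\sigma_\tau)_\tau$ on $\Theta\times\Theta_{\boldsymbol\sigma}$, where $\Theta\subseteq\mathbb R^{(p+1)K}$ and $\Theta_{\boldsymbol\sigma}\subseteq(0,\infty)^K$. Put

$$\mathbf W_i=(1,\mathbf X_i),\qquad \mathbf h_\tau=(\alpha_\tau-\alpha_{0\tau},\,\boldsymbol\beta_\tau-\boldsymbol\beta_{0\tau}),\qquad L_{n\tau}(\mathbf h)=\frac1n\sum_{i=1}^n\rho_\tau(Z_{\tau i}-\mathbf h^T\mathbf W_i).$$

Given the first $n$ observations $D_n$, the posterior of SRG is

$$d\Pi(\boldsymbol\alpha,\boldsymbol\beta,\boldsymbol\sigma\mid D_n)\propto\exp\Big\{-n\sum_\tau\Big(\log\sigma_\tau+\frac{L_{n\tau}(\mathbf h_\tau)}{\sigma_\tau}\Big)\Big\}\,d\Pi(\boldsymbol\alpha,\boldsymbol\beta,\boldsymbol\sigma).\tag{2}$$

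## 3 Theoretical Properties

We first state the main theorem, and then its extension to improper priors.

### 3.1 Posterior Consistency

Let $m_\tau=\lim_n n^{-1}\sum_{i\le n}E\rho_\tau(Z_{\tau i})$. This limit exists under Assumption 4 below, because $\rho_\tau(z)=|z|/2+(\tau-\frac12)z$. The target $\sigma_{0\tau}$ for the scale, defined in equation (12) of SRG, minimizes $\log\sigma+m_\tau/\sigma$ over the permitted scales. The derivative of this function is $(\sigma-m_\tau)/\sigma^2$. Its unique minimizer on an interval $[\sigma_1,\sigma_2]$ is therefore the point nearest to $m_\tau$.

The assumptions are numbered as in SRG. The first concerns the prior, the third identifies the coefficients, and the other two are moment conditions.

**Assumption 1:** $\Pi$ is a probability measure whose support contains $(\boldsymbol\alpha_0,\boldsymbol\beta_0,\boldsymbol\sigma_0)$.

**Assumption 2:** For some $M<\infty$, $EX_{ki}^2\le M$ for all $k$ and $i$.

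**Assumption 3:** There is $\epsilon_0>0$ such that, for all $\tau$, all $\Delta>0$ and all $\mathbf s\in\{-1,1\}^p$, the events $S_i(\mathbf s)=\{s_kX_{ki}>\epsilon_0\text{ for }k=1,\dots,p\}$ satisfy

$$\text{(a)}\quad\liminf_n\frac1n\sum_{i=1}^nE\big[I_{\{0<Z_{\tau i}<\Delta\}}\,I_{S_i(\mathbf s)}\big]>0,$$

$$\text{(b)}\quad\liminf_n\frac1n\sum_{i=1}^nE\big[(\tau-I_{\{Z_{\tau i}\le-\Delta\}})\,I_{S_i(\mathbf s)}\big]>0.$$

**Assumption 4:** For each $\tau$, the averages $n^{-1}\sum_{i\le n}E|Z_{\tau i}|$ and $n^{-1}\sum_{i\le n}EZ_{\tau i}$ have finite limits, and $\sum_iEZ_{\tau i}^2/i^2<\infty$.

**Theorem 1.** *Suppose that $\Theta_{\boldsymbol\sigma}=[\sigma_1,\sigma_2]^K$, where $0<\sigma_1\le\sigma_2<\infty$, and that Assumptions 1–4 hold. Then every open neighborhood $U$ of $(\boldsymbol\alpha_0,\boldsymbol\beta_0,\boldsymbol\sigma_0)$ satisfies*

$$\Pi(U^c\mid D_n)\to0\quad a.s.\ [P],$$

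*and the convergence is exponentially fast.*

The proof is in Appendix A.

**Remark 1.** Part (a) is Assumption 3 as printed in SRG, and part (b) is our only addition. It holds in either of the following cases.

(i) *Part (a) also holds with $\{-\Delta<Z_{\tau i}<0\}$ in place of $\{0<Z_{\tau i}<\Delta\}$.* Indeed, (1) gives $\tau-P(Z_{\tau i}\le-\Delta\mid\mathbf X_i)\ge P(-\Delta<Z_{\tau i}<0\mid\mathbf X_i)$.

(ii) *Part (a) holds, the pairs $(Y_i,\mathbf X_i)$ are identically distributed, and the quantile is the usual $\inf\{y:P(Y_i\le y\mid\mathbf X_i)\ge\tau\}$.* Then $P(Z_{\tau i}\le-\Delta\mid\mathbf X_i)<\tau$ a.s., and $P(S_i(\mathbf s))>0$ by (a). The summands in (b) thus all equal the same positive number.

The next statement is the extension indicated in Remark 1 of SRG. The condition $m_\tau>0$ is exactly what is needed for $\sigma_{0\tau}$ to exist in $(0,\infty)$.

**Corollary 1.** *Under Assumptions 1–4, the conclusion of Theorem 1 also holds for $\Theta_{\boldsymbol\sigma}=(0,\infty)^K$, provided every $m_\tau>0$.*

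### 3.2 Propriety and Consistency for Improper Priors

For improper priors SRG impose a fifth assumption, on the true densities. We do not need it.

**Corollary 2.** *Let $\Theta_{\boldsymbol\sigma}$ be as in Theorem 1, let Assumptions 2–4 hold, and let $\Pi$ be a $\sigma$-finite measure whose support contains $(\boldsymbol\alpha_0,\boldsymbol\beta_0,\boldsymbol\sigma_0)$. Suppose that, almost surely, (2) is proper for some $n$. Then it remains proper thereafter, and $\Pi(U^c\mid D_n)\to0$ a.s. for every open neighborhood $U$ of that point. The propriety condition holds if $\Pi$ is the product of Lebesgue measure for $(\boldsymbol\alpha,\boldsymbol\beta)$ and a probability measure for $\boldsymbol\sigma$.*

Both corollaries are proved in Appendix B.

## 4 A Counterexample

We show that Theorem 1 fails if Assumption 3(b) is dropped, even with a normal prior and unique conditional quantiles.

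Take $K=1$, $\tau=1/2$, $p=2$ and $\sigma_1=\sigma_2=1$. Let $\mathbf X_i$ be uniform on $\{-1,1\}^2$ and let $Y_i'$ be uniform on $(-2,-1)\cup(0,1)$. Set $Y_i=Y_i'$, except that with probability $2^{-i}$ we replace it by a uniform draw from $(-1,1)$. All these choices are independent. Give $(\alpha,\boldsymbol\beta)$ the normal prior with mean $(-1/2,0,0)$ and identity covariance.

The unique conditional median of $Y_i$ is $0$, so the true coefficients vanish. Assumptions 1, 2 and 4 clearly hold. Assumption 3(a) holds with $\epsilon_0=1/2$, since each summand equals $\min(\Delta,1)/8$. Consider the neighborhood $U=\{\alpha>-1/2\}$.

Let $D_n'$ be the data with $Y_i'$ in place of $Y_i$. The reflection

$$(Y_i',\alpha,\boldsymbol\beta)\mapsto(-1-Y_i',\,-1-\alpha,\,-\boldsymbol\beta)$$

preserves the law of $D_n'$, the prior and the likelihood. It exchanges $\{\alpha>-1/2\}$ with $\{\alpha<-1/2\}$. Hence $E\,\Pi(U^c\mid D_n')=1/2$ for every $n$.

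By the Borel–Cantelli lemma, the total number $N$ of replacements is a.s. finite. Each changes the log-likelihood by at most $3/2$, whatever the parameter, so

$$\Pi(U^c\mid D_n')\le e^{3N}\,\Pi(U^c\mid D_n).$$

If $\Pi(U^c\mid D_n)\to0$ a.s., bounded convergence would give $E\,\Pi(U^c\mid D_n')\to0$, a contradiction.

## 5 Conclusion

Once its identification condition is made two-sided, the consistency theorem of SRG follows from a pointwise inequality for the check function and the scalar strong law. The resulting bound on the loss is global and does not involve the prior. For that reason it also yields the extensions to unbounded scales and to improper priors, under the conditions of Corollaries 1 and 2.

## Appendix A Proof of Theorem 1

The only limit theorem we use is Kolmogorov's strong law: if $\xi_i$ are independent and $\sum_iE\xi_i^2/i^2<\infty$, then $n^{-1}\sum_{i\le n}(\xi_i-E\xi_i)\to0$ a.s. We write $\|\cdot\|$ for the $\ell_1$ norm and $x^+=\max(x,0)$.

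The lower bound in the following lemma will control the numerator of the posterior, and the upper bound will control the denominator.

**Lemma 1.** *Let Assumptions 2–4 hold, and fix $\tau$ and $\delta>0$. There are constants $c,C>0$ and nonnegative random variables $\eta_n\to0$ a.s. such that, almost surely, for all large $n$,*

$$c(\|\mathbf h\|-\delta)^+-\eta_n\ \le\ L_{n\tau}(\mathbf h)-m_\tau\ \le\ C\|\mathbf h\|+\eta_n\qquad\text{for all }\mathbf h\in\mathbb R^{p+1}.$$

*Proof.* We drop the subscript $\tau$, and put $\epsilon=\min(\epsilon_0,1)$ and $\Delta=\epsilon\delta$.

*The inequality.* By (1) we can choose $\lambda_i(\mathbf X_i)\in[0,1]$ so that

$$B_i=I_{\{Z_i<0\}}+\lambda_i(\mathbf X_i)I_{\{Z_i=0\}}\quad\text{satisfies}\quad E(B_i\mid\mathbf X_i)=\tau.$$

(For a continuous response, $B_i$ is just $I_{\{Z_i<0\}}$.) We have $\rho(Z_i)=Z_i(\tau-B_i)$, while $\rho(u)\ge u(\tau-b)$ for all real $u$ and all $b\in[0,1]$. Taking $u=Z_i-\mathbf h^T\mathbf W_i$ gives, for every $b\in[0,1]$,

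$$R_i(\mathbf h):=\rho(Z_i-\mathbf h^T\mathbf W_i)-\rho(Z_i)-(B_i-\tau)\,\mathbf h^T\mathbf W_i\ \ge\ (\mathbf h^T\mathbf W_i-Z_i)(b-B_i).\tag{3}$$

*The choice of $b$.* For signs $(s_0,\mathbf s)\in\{-1,1\}^{p+1}$, define

$$A_i=A_i(s_0,\mathbf s)=s_0\big(I_{\{Z_i\le s_0\Delta\}}-B_i\big)I_{S_i(\mathbf s)}.$$

Both $A_i$ and $B_i+s_0A_i$ lie in $[0,1]$. Also, $A_i=0$ unless $|Z_i|\le\Delta$ and $S_i(\mathbf s)$ occurs.

Given $\mathbf h=(h_0,\dots,h_p)$, choose the signs so that $s_0h_0=|h_0|$ and $s_0h_k=s_k|h_k|$ for $k\ge1$. On $S_i(\mathbf s)$ we then have $s_0\mathbf h^T\mathbf W_i\ge\epsilon\|\mathbf h\|$. So (3) with $b=B_i+s_0A_i$ gives $R_i(\mathbf h)\ge(\epsilon\|\mathbf h\|-\Delta)A_i$, and (3) with $b=B_i$ gives $R_i(\mathbf h)\ge0$. Together,

$$R_i(\mathbf h)\ge\epsilon(\|\mathbf h\|-\delta)^+A_i(s_0,\mathbf s).\tag{4}$$

*Averaging.* If $s_0=1$, then $EA_i$ is at least the summand in Assumption 3(a). If $s_0=-1$, it equals the summand in Assumption 3(b). By the strong law there is therefore $c>0$ such that, a.s. for large $n$,

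$$\frac\epsilon n\sum_{i=1}^nA_i(s_0,\mathbf s)\ge2c\qquad\text{for all }2^{p+1}\text{ choices of signs.}$$

Under Assumptions 2 and 4 the strong law also gives, almost surely,

$$\mathbf G_n:=\frac1n\sum_{i=1}^n(B_i-\tau)\mathbf W_i\to\mathbf 0,\qquad L_n(\mathbf 0)\to m,\qquad\limsup_n\frac1n\sum_{i=1}^n\|\mathbf W_i\|<C:=2+p\sqrt M.$$

None of these statements involves $\mathbf h$. For large $n$ we have $\|\mathbf G_n\|\le c$. Averaging (4) and using $\|\mathbf h\|\le\delta+(\|\mathbf h\|-\delta)^+$, we obtain for all $\mathbf h$

$$L_n(\mathbf h)-L_n(\mathbf 0)\ \ge\ 2c(\|\mathbf h\|-\delta)^+-\|\mathbf h\|\,\|\mathbf G_n\|\ \ge\ c(\|\mathbf h\|-\delta)^+-\delta\|\mathbf G_n\|.$$

Since $\rho$ is 1-Lipschitz, we also have $L_n(\mathbf h)-L_n(\mathbf 0)\le C\|\mathbf h\|$ for large $n$ and all $\mathbf h$. The lemma follows with $\eta_n=|L_n(\mathbf 0)-m|+\delta\|\mathbf G_n\|$. □

*Proof of Theorem 1.* Define

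$$g_\tau(\sigma)=\log\sigma+\frac{m_\tau}{\sigma}-\log\sigma_{0\tau}-\frac{m_\tau}{\sigma_{0\tau}}.$$

On $[\sigma_1,\sigma_2]$ this function is continuous, vanishes at $\sigma_{0\tau}$, and increases strictly as $\sigma$ moves away from $\sigma_{0\tau}$. By (2), the posterior is proportional to $e^{-nH_n}d\Pi$, where

$$H_n=\sum_\tau\Big\{g_\tau(\sigma_\tau)+\frac{L_{n\tau}(\mathbf h_\tau)-m_\tau}{\sigma_\tau}\Big\}.$$

Choose $\delta>0$ so that every point of $U^c$ has $\|\mathbf h_\tau\|\ge2\delta$ or $|\sigma_\tau-\sigma_{0\tau}|\ge\delta$ for some $\tau$. Apply Lemma 1 at the $K$ levels, taking the smallest $c$ and the largest $\eta_n$. Almost surely, for large $n$ and on the whole parameter space,

$$\sum_\tau\Big\{g_\tau(\sigma_\tau)+\frac c{\sigma_2}(\|\mathbf h_\tau\|-\delta)^+\Big\}-\frac{K\eta_n}{\sigma_1}\ \le\ H_n\ \le\ \sum_\tau\Big\{g_\tau(\sigma_\tau)+\frac C{\sigma_1}\|\mathbf h_\tau\|\Big\}+\frac{K\eta_n}{\sigma_1}.\tag{5}$$

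On $U^c$, the sum on the left is at least some constant $4d>0$. The sum on the right is continuous and vanishes at $(\boldsymbol\alpha_0,\boldsymbol\beta_0,\boldsymbol\sigma_0)$. It is thus below $d$ on an open neighborhood $V$ of that point, and $\Pi(V)>0$ by Assumption 1. Once $K\eta_n/\sigma_1\le d$, we have $H_n\ge3d$ on $U^c$ and $H_n\le2d$ on $V$. Therefore

$$\Pi(U^c\mid D_n)\le\frac{\int_{U^c}e^{-nH_n}\,d\Pi}{\int_Ve^{-nH_n}\,d\Pi}\le\frac{e^{-nd}}{\Pi(V)}\to0.\qquad\square$$

## Appendix B Proofs of the Corollaries

*Proof of Corollary 1.* Now $\sigma_{0\tau}=m_\tau$. Choose $\delta$ as before, with $\delta<\min_\tau m_\tau$, and take $n$ so large that Lemma 1 applies and $\eta_n<\delta$. Dropping $\tau$, a summand of $H_n$ equals $F(\sigma,L_n(\mathbf h))$, where

$$F(\sigma,r)=\log(\sigma/m)-1+r/\sigma.$$

This function increases in $r$. For fixed $r>0$, it decreases in $\sigma$ to the value $\log(r/m)$ at $\sigma=r$, and then increases. Lemma 1 thus gives three lower bounds on the summand:

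- $\log(1-\eta_n/m)$ everywhere, which tends to $0$;
- $\log(1+(c\delta-\eta_n)/m)$ if $\|\mathbf h\|\ge2\delta$, which has a positive limit;
- $\min_\pm F(m\pm\delta,\,m-\eta_n)$ if $|\sigma-m|\ge\delta$, which tends to $\min_\pm g(m\pm\delta)>0$.

So for some $d>0$, eventually $H_n\ge3d$ on $U^c$. The upper bound in (5) remains valid where all scales exceed $\sigma_1:=\min_\tau m_\tau/2$. Take $V$ inside that region and finish as in Theorem 1. □

*Proof of Corollary 2.* Each observation multiplies the pseudo-likelihood by a positive factor of at most $\sigma_1^{-K}$. A posterior that is proper at time $n_0$ therefore stays proper, and it has the same support as $\Pi$.

For each fixed $n_0$, the observations with $i>n_0$ satisfy Assumptions 2–4 with the same $m_\tau$. The null set in the proof of Theorem 1 comes from Lemma 1 and does not depend on the prior. Outside the union of these null sets over $n_0$, we may thus apply Theorem 1 to the later observations with prior $\Pi(\cdot\mid D_{n_0})$, for any $n_0$ at which this is proper. This proves consistency.

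Finally, the lower bound in (5) shows that, a.s. for large $n$, $e^{-nH_n}$ is at most a constant times $\exp\{-(nc/\sigma_2)\sum_\tau(\|\mathbf h_\tau\|-\delta)^+\}$. This is integrable under the stated flat prior. □
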